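\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\F}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\begin{center}
\textbf{Optimal accuracy of Cressie-Read posterior distributions\\ in linear models with an unknown smooth error density}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
To reproduce the underlying parametric posterior distribution, an empirical likelihood needs an efficient estimating function, and this function depends on the unknown model. We find the exact price of not knowing the model in linear regression with bounded random covariates independent of the errors. Either the errors are symmetric, as in the classical location problem, or the parameter is a slope in a model with an intercept. The error density ranges over a shrinking Sobolev neighbourhood, in which the score has $m\geq2$ derivatives, of a smooth density with a finite moment of order above $2m/3$. The minimax mean squared error in the underlying posterior probability of a quantile is then asymptotic to an explicit constant times $n^{-2m/(2m+3)}$. For every index $\gamma$, a Cressie-Read posterior with a learned estimating function attains this constant without knowing the neighbourhood or $m$, and its frequentist coverage error is $O(n^{-1/2+\epsilon})$. Under the same conditions we obtain the exact second order term of the minimax risk of adaptive estimation.
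\end{abstract}

\textbf{1. Introduction.}
A posterior distribution requires a likelihood, and a likelihood requires more knowledge of the data than is usually available. The empirical likelihood of Owen (1988) and its relatives in the family of Cressie and Read (1984), studied by Baggerly (1998), need only an unbiased estimating equation. Lazar (2003) and Schennach (2005) combine two members of this family with a prior, and Chang and Mukerjee (2008) examine the coverage of the resulting intervals. Turbatu (2017) asks for more than coverage. That paper evaluates an empirical posterior quantile under the \textit{underlying} posterior distribution, the one available to a statistician who knows the model, and measures accuracy by the departure from the nominal level. The departure is governed by the efficiency of the estimating function, and it vanishes in the limit for the maximum likelihood score. This leaves a difficulty, because the score is known only when the model is.

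In this paper we determine how accurate a posterior distribution can be when the model is unknown, and we show that the Cressie-Read likelihoods reach the limit. The data $\mathcal D$ are $n$ independent and identically distributed pairs $(x_i,y_i)$ with
\[
y_i=x_i^T\theta_0+e_i ,
\]
where $x_i\in\mathbb R^d$ is bounded, $\Sigma=E(x_ix_i^T)$ is nonsingular, and $e_i$ is independent of $x_i$ with density $f$. The parameter of interest is the first component $\theta_1$. We treat two cases together.

\textit{Case S} ($\kappa=2$): $f$ is even. For $d=1$ and $x_i=1$ this is the symmetric location model.

\textit{Case A} ($\kappa=1$): $f$ need not be even, $d\geq2$, and the last component of $x_i$ equals one.

Write $s=-f'/f$ for the score and $I=\int s^2f$ for the information. Fix a smooth density $f_0$ with score $s_0$ and information $I_0$, an integer $m\geq2$ and a number $L>0$. With $\varrho_n\to0$ and $\varrho_n\geq n^{-1/3}$, let $\F_n$ be the set of densities, even in Case S, such that
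\begin{equation}
\sup|\log(f/f_0)|\leq\varrho_n,\qquad \int\big(s^{(m)}-s_0^{(m)}\big)^2dt\leq L .
\label{class}
\end{equation}
Our results are expressed through the constant
\begin{equation}
\CC=\frac{\{(2m+3)L\}^{3/(2m+3)}}{3I_0}
\left\{\frac{mH}{\kappa\pi(m+3)}\right\}^{2m/(2m+3)},
\qquad H=\int f_0^{3/(2m)}dt .
\label{constant}
\end{equation}
Let $\rho_f$ be the underlying posterior distribution function of $\theta_1$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and $z_\alpha=\Phi^{-1}(\alpha)$. If $s_0$ has $m$ bounded derivatives, $f_0$ has a finite moment of order above $2m/3$, and the prior is smooth and positive, we prove that
\begin{equation}
\inf_U\sup_{f\in\F_n}E\{\rho_f(U)-\alpha\}^2=\{\phi(z_\alpha)^2\,\CC+o(1)\}\,n^{-2m/(2m+3)} ,
\label{main}
\end{equation}
where the infimum is over all statistics. A Cressie-Read posterior that uses none of $f_0$, $m$ and $L$ attains (\ref{main}) at every level $\alpha$. We also prove that the minimax mean squared error for estimating $\theta_1$, divided by the information bound, is $1+\{\CC+o(1)\}n^{-2m/(2m+3)}$.

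The last statement refines the classical theory of adaptation. Stein (1956), Stone (1975) and Bickel (1982) show that ignorance of $f$ costs nothing at first order. Later first order results include the Bernstein-von Mises theorem of Chae (2015), the finite sample bounds of Gupta, Lee and Price (2023), and the data-driven convex $M$-estimators of Feng, Kao, Xu and Samworth (2024). Mammen and Park (1997) and Linton and Xiao (2001) study the second order behaviour of kernel-based adaptive estimators, and Wibisono, Wu and Yang (2024) give minimax rates for estimating a score. The closest results to ours are the exact second order constants of Golubev and H\"ardle (2000) for partially linear models, and of Dalalyan, Golubev and Tsybakov (2006) and Dalalyan (2007) for the shift of a periodic signal in Gaussian white noise. We owe to them the idea that the second order term is a nonparametric risk in the sense of Pinsker (1980), and our exponent is that of the white noise model. To our knowledge, the exact term was not known for a sample with an unknown error density, and no optimality theory existed for the accuracy of a posterior distribution. The tails of the density enter through $H$, which has no periodic counterpart. When $H=\infty$ the white noise rate cannot be attained.

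Section 2 constructs the empirical likelihood. Section 3 gives the lower bound. Section 4 establishes optimal accuracy, validity and second order efficiency, and Section 5 contains examples. The regularity conditions and the proofs of the lemmas are in the Appendix.

\textbf{2. Cressie-Read empirical likelihoods with a learned estimating function.}
We first describe a rule that turns numbers $a_1,\ldots,a_N$ into an estimate of the score of their density. We write $K^\wedge(\omega)=\int e^{-i\omega t}K(t)dt$ and $K_\ell(t)=K(t/\ell)/\ell$.

For each $m\geq2$ fix kernels $K_{m,1},K_{m,2},\ldots$ whose Fourier transforms converge pointwise to Pinsker's filter $(1-|\omega|^m)_+$. We take the transforms even, infinitely differentiable, supported in $[-2,2]$, equal to one near zero, and lying between this filter and one. A \textit{profile} is a function $b(t)=b_0(t)(1+|t|)^\beta$ with rational $\beta>1/3$. Here $b_0$ is positive, continuous, piecewise linear with finitely many rational vertices, constant near $\pm\infty$, and even in Case S. There are countably many triples $(m,K_{m,l},b)$, and we fix an enumeration of them.

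\textit{Definition 1 (learning rule).} Hold out the last $\lfloor N/\log N\rfloor$ numbers. For $j\leq\log N$, let $(m,K,b)$ be the $j$th triple and put $h_j=N^{-1/(2m+3)}$ and $h(t)=h_jb(t)$. For $l=0,1$ let $A_l(t)$ be the average of
\[
h(t)^{-1-l}K^{(l)}\{(t-a_i)/h(t)\}
\]
over the retained numbers, using both $a_i$ and $-a_i$ in Case S. Let $\hat s_j$ be $-A_1/A_0$ truncated to $[-\log N,\log N]$, and zero where $A_0=0$. With $Q=K_{2,1}$ and $\ell_j=h_j^{1.1}$, put $g_j=Q_{\ell_j}*\hat s_j$. Choose $\hat\jmath$ to minimize
\begin{equation}
\text{(held-out average of }g_j^2-2g_j')+\pen_j,\qquad \pen_j=N^{-1}h_j^{-5/2}.
\label{select}
\end{equation}
The output $\hat\psi$ is $g_{\hat\jmath}$ in Case S, and $g_{\hat\jmath}$ minus its held-out average in Case A.

The first term of (\ref{select}) is the criterion of Cox (1985) and Hyv\"arinen (2005); see Jin (1992) for its use in adaptive estimation. For large $N$ we have $|\hat\psi|\leq C\log N$ and $|\hat\psi'|\leq\sqrt N$. In Case S, $\hat\psi$ is odd and depends only on the $|a_i|$.

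We apply the rule with cross-fitting, as in Schick (1986). Divide the sample into $B=\lceil\log^3n\rceil$ folds whose sizes $n_k$ differ by at most one. Put $k^*=1$ for $k\geq2$ and $k^*=2$ for $k=1$. Fit least absolute deviations (LAD) on fold $k^*$, compute the residuals on all folds other than $k$ and $k^*$, and let $\psi_k$ be the output of Definition 1 for these residuals. If observation $i$ lies in fold $k(i)$, its estimating function is
\[
\Psi_i(\theta)=x_i\,\psi_{k(i)}(y_i-x_i^T\theta).
\]

\textit{Definition 2 (empirical posterior).} For $\gamma\in\mathbb R$ let the weights $w_i^\gamma(\theta)$ minimize
\[
\frac{2}{\gamma(\gamma+1)}\sum_{i=1}^n\{(nw_i)^{-\gamma}-1\}
\quad\text{subject to}\quad w_i\geq0,\quad\sum_iw_i=1,\quad\sum_iw_i\Psi_i(\theta)=0,
\]
with the usual limits at $\gamma=0$ and $\gamma=-1$. Put $\tilde L_\gamma(\theta)=\prod_iw_i^\gamma(\theta)$, or zero if there is no solution. Given a prior density $\varpi$, the empirical posterior has density proportional to $\varpi\tilde L_\gamma$ on the ball of radius $n^{-1/2}\log^4n$ around the LAD estimator of the whole sample. If $\tilde L_\gamma$ integrates to zero there, we use $\varpi$ alone. We denote the marginal law of $\theta_1$ by $\tilde\Pi_\gamma$ and its quantile at level $\alpha\in(0,1)$ by $\tilde\theta_1^\alpha$.

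The ball excludes remote roots, which may exist because $\psi_k$ need not be monotone.

An event holds \textit{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-c})$ for every $c$. Quantities of this size are called \textit{negligible}. We write $X\prec r_n$, or $X=O_\prec(r_n)$, if $|X|\leq n^\epsilon r_n$ w.o.p. for every $\epsilon>0$. All bounds are uniform in $f$. Throughout,
\[
h=n^{-1/(2m+3)},\qquad\|u\|^2=\int u^2f ,
\]
so that the rate in (\ref{main}) is $h^{2m}=1/(nh^3)$, and $h^{2m}\leq n^{-4/7}$. In Case A, $\F_n^+$ is the set of translates of members of $\F_n$ by at most $\sqrt{\varrho_n}$. In Case S, $\F_n^+=\F_n$.

LEMMA 1. Let $S=n^{-1/2}\sum_i\Psi_i$ and $\Omega=n^{-1}\sum_i\Psi_i\Psi_i^T$. If $\max_i|\Psi_i|$ and $|S|$ are bounded by a power of $\log n$, and the eigenvalues of $\Omega$ are bounded away from zero, then for each fixed $\gamma$
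\[
\sum_i\log(nw_i^\gamma)=-\tfrac12S^T\Omega^{-1}S+O(n^{-1/2}\log^Cn).
\]

\textit{Proof.} See Appendix B.

LEMMA 2. Assume C.3 and C.4 of Appendix A. If $N/n\to1$ and the $a_i$ are independent with density $f\in\F_n^+$, then
\[
E\|\hat\psi-s\|^2\leq\{I_0\CC+o(1)\}h^{2m},\qquad\|\hat\psi-s\|\prec h^m,\qquad\|\hat\psi'\|\prec1,
\]
and $|\int\hat\psi f|\leq n^{-1/2}\log^3n$ w.o.p.

\textit{Proof.} See Appendix C.

\textbf{3. A lower bound for the accuracy of the posterior distribution.}
The underlying posterior has density proportional to $\varpi(\theta)\prod_if(y_i-x_i^T\theta)$. Let $\Pi_f$ be its marginal law for $\theta_1$, with distribution function $\rho_f$.

\textit{Definition 3.} The accuracy risk of a proposed quantile $U$ at level $\alpha$ is $E\{\rho_f(U)-\alpha\}^2$. The accuracy risk of a data-dependent law $\tilde\Pi$ for $\theta_1$ is $E\,\TV(\tilde\Pi,\Pi_f)^2$, where $\TV$ is the largest difference between the probabilities of a set.

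Turbatu (2017) studies the systematic part of $\rho_f(U)-\alpha$. Its mean square also registers errors that cancel over repeated samples. With $\Sigma^{11}$ the first diagonal element of $\Sigma^{-1}$, define
\[
\sigma^2=\frac{\Sigma^{11}}{I},\qquad\eta=\frac{\sqrt n(\theta_1-\theta_{01})}{\sigma},\qquad
\xi_i=\frac{(\Sigma^{-1}x_i)_1}{\sqrt{\Sigma^{11}}},\qquad\Delta=\frac1{\sqrt{nI}}\sum_i\xi_is(e_i).
\]
Then $E\xi_i^2=1$, and $E\xi_i=0$ in Case A.

LEMMA 3. Assume C.1--C.3. For $f\in\F_n$, the underlying posterior law of $\eta$ is within $O_\prec(n^{-1/2})$ of $N(\Delta,1)$ in total variation, and $|\Delta|\leq\log n$ w.o.p. This holds uniformly over those $\theta_0$ for which $\varpi(\theta_0)\geq n^{-2}$ and $\log\varpi$ has a given Lipschitz constant on the unit ball around $\theta_0$.

\textit{Proof.} See Appendix B.

An accurate procedure must therefore predict $\Delta$, which involves the unknown score at the observed errors. The next lemma bounds how well this can be done even when $\theta_0$ is known.

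LEMMA 4. Assume C.1 and C.3, and let $\CC'<\CC$, where $\CC=\infty$ is allowed. There is a random density $f\propto f_0e^{-v}$ with the following properties when $f$ is drawn first and the data afterwards. We have $f\in\F_n$ w.o.p. and $I-I_0\prec h^{m+1}$. The variable $Y=(nI_0)^{-1/2}\sum_i\xi_iv'(e_i)$ satisfies $Y\prec h^m$, $EY^4=O(1)$ and, for large $n$,
\[
E\Var(Y\mid\mathcal D)\geq\CC'h^{2m}.
\]

\textit{Proof.} See Appendix D.

THEOREM 1. Assume C.1--C.3, and fix $\theta_0$ and $\alpha\in(0,1)$. Then
\begin{align*}
\liminf_{n\to\infty}\;n^{2m/(2m+3)}\inf_U\sup_{f\in\F_n}E\{\rho_f(U)-\alpha\}^2&\geq\phi(z_\alpha)^2\,\CC,\\
\liminf_{n\to\infty}\;n^{2m/(2m+3)}\inf_{\tilde\Pi}\sup_{f\in\F_n}E\,\TV(\tilde\Pi,\Pi_f)^2&\geq\CC/(2\pi).
\end{align*}
The infima include procedures that know $\theta_0$, $f_0$, $m$ and $L$.

\textit{Proof.} Draw $f$ as in Lemma 4 and put $u=\sqrt n(U-\theta_{01})/\sqrt{\Sigma^{11}}$. Lemma 3 gives $\rho_f(U)=\Phi(\sqrt I\,u-\Delta)+O_\prec(n^{-1/2})$. The variables $\Delta_0=(nI_0)^{-1/2}\sum_i\xi_is_0(e_i)$ and $V=\sqrt{I_0}\,u-\Delta_0-z_\alpha$ are functions of $\mathcal D$ and $\theta_0$. Since $\Delta=\sqrt{I_0/I}\,(\Delta_0+Y)$,
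\[
\Phi(\sqrt I\,u-\Delta)=\Phi(z_\alpha+V-Y)+O_\prec(h^{m+1}).
\]
For $|u|\leq\log^2n$ this follows from the bound on $I-I_0$. Otherwise both sides are w.o.p. negligibly close to the same endpoint of $[0,1]$.

Let $V'$ be $V$ truncated to $[-h,h]$. As $|Y|\leq h$ w.o.p., monotonicity gives
\[
|\Phi(z_\alpha+V-Y)-\alpha|\geq\{\phi(z_\alpha)+o(1)\}|V'-Y|\quad\text{w.o.p.}
\]
Also $E(V'-Y)^2\geq E\Var(Y\mid\mathcal D)$. Hence, uniformly in $U$ and $\theta_0$,
\begin{equation}
E\big[\{\Phi(\sqrt I\,u-\Delta)-\alpha\}^2\,\big|\,f\in\F_n\big]\geq\{\phi(z_\alpha)^2\CC'+o(1)\}h^{2m}.
\label{bayes}
\end{equation}
Letting $\CC'\uparrow\CC$ proves the first assertion. For the second, take $U$ to be a median of $\tilde\Pi$ and use $|\rho_f(U)-1/2|\leq\TV(\tilde\Pi,\Pi_f)$. \done

\textbf{4. Higher order analysis for the accuracy and the validity of the Cressie-Read posterior.}
The empirical posterior differs from the underlying one mainly by a random shift. The mean square of this shift is controlled by the risk in Lemma 2, with no loss in the constant.

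LEMMA 5. Assume C.1--C.4 and let $f\in\F_n$. There is a random variable $D$, depending neither on $\gamma$ nor on the prior, such that the empirical posterior law of $\eta$ is within $O_\prec(n^{-1/2})$ of $N(\Delta+D,1)$ in total variation, and
\[
D\prec h^m,\qquad ED=O(n^{-1}),\qquad ED^2\leq\{\CC+o(1)\}h^{2m}.
\]
The same holds when the flat prior is used in Definition 2.

\textit{Proof.} See Appendix E.

THEOREM 2. Assume C.1--C.4, and fix $\theta_0$, $\gamma\in\mathbb R$ and $\alpha\in(0,1)$. The posterior of Definition 2 attains both bounds of Theorem 1:
\begin{align*}
\sup_{f\in\F_n}E\{\rho_f(\tilde\theta_1^\alpha)-\alpha\}^2&=\{\phi(z_\alpha)^2\CC+o(1)\}\,n^{-2m/(2m+3)},\\
\sup_{f\in\F_n}E\,\TV(\tilde\Pi_\gamma,\Pi_f)^2&=\{\CC/(2\pi)+o(1)\}\,n^{-2m/(2m+3)}.
\end{align*}
In particular (\ref{main}) holds.

\textit{Proof.} By Lemma 5,
\begin{equation}
\sqrt n(\tilde\theta_1^\alpha-\theta_{01})/\sigma=\Delta+D+z_\alpha+O_\prec(n^{-1/2}).
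\label{quantile}
\end{equation}
Lemma 3 and $D^2\prec n^{-1/2}$ then give $\rho_f(\tilde\theta_1^\alpha)-\alpha=\phi(z_\alpha)D+O_\prec(n^{-1/2})$. The two lemmas also give $\TV(\tilde\Pi_\gamma,\Pi_f)\leq|D|/\sqrt{2\pi}+O_\prec(n^{-1/2})$. Both losses are bounded and $n^{-1/2}=h^{m+3/2}$, so the upper bounds follow from the bound on $ED^2$. Theorem 1 gives equality. \done

THEOREM 3. Under the conditions of Theorem 2, for every $\epsilon>0$,
\[
\sup_{f\in\F_n}\big|P(\theta_{01}\leq\tilde\theta_1^\alpha)-\alpha\big|=O(n^{-1/2+\epsilon}).
\]

\textit{Proof.} Let $T_\gamma$ be the median of the empirical posterior under the flat prior, and $Z=\sqrt n(T_\gamma-\theta_{01})/\sigma$. By (\ref{quantile}), $Z=\Delta+D+O_\prec(n^{-1/2})$, and it suffices to show that $P(Z\geq-u)=\Phi(u)+O(n^{-1/2+\epsilon})$ uniformly in $u$.

The statistic $T_\gamma$ is regression equivariant, so the law of $(Z,\Delta)$ does not depend on $\theta_0$. We may therefore draw $\theta_0$ from the density proportional to $e^{-|\theta|}$ and condition on the data. With this prior, Lemma 3 applies outside a set of prior probability $O(n^{-1})$. Thus
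\[
P(Z\geq-u)=E\,\Phi(Z+u-\Delta)+O(n^{-1/2+\epsilon})=\Phi(u)+\phi(u)ED+O(ED^2+n^{-1/2+\epsilon}),
\]
and Lemma 5 completes the proof. \done

THEOREM 4. Assume C.1, C.3 and C.4, and let $\Theta_0\subset\mathbb R^d$ be a closed ball of positive radius. Then
\[
\inf_T\ \sup_{\theta_0\in\Theta_0,\ f\in\F_n}\ \frac{nI}{\Sigma^{11}}\,E(T-\theta_{01})^2=1+\{\CC+o(1)\}\,n^{-2m/(2m+3)},
\]
where the infimum is over all estimators. For every $\gamma$, the right side is attained by the flat-prior posterior median $T_\gamma$, truncated to the range of $\theta_1$ on $\Theta_0$.

\textit{Proof.} Let $\nu$ be the first column of $\Sigma^{-1}$ divided by $(nI\Sigma^{11})^{1/2}$. In the direction $\nu$, the derivative of the log-likelihood with respect to $\theta_0$ is $\Delta$, and that of $Z=\sqrt n(T-\theta_{01})/\sigma$ is $-1$.

For the lower bound we may take $T$ bounded. Draw $\theta_0$ from a smooth density $p_0$ with finite Fisher information and support in $\Theta_0$, and put $\Lambda=\Delta+\nu^T\nabla\log p_0(\theta_0)$. For each $f$, integration by parts gives $E(Z\Lambda)=1$, while $E\Lambda^2=1+O(n^{-1})$ and $E(\Lambda-\Delta)^2=O(n^{-1})$. Hence
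\[
EZ^2=1+E(Z-\Lambda)^2+O(n^{-1}).
\]
Now average over $f$ as in (\ref{bayes}), with $\alpha=1/2$. Since $(Z-\Delta)^2\geq2\pi\{\Phi(Z-\Delta)-1/2\}^2$, the average of $E(Z-\Delta)^2$ is at least $\{\CC'+o(1)\}h^{2m}$. The same follows for $E(Z-\Lambda)^2$.

For the upper bound take $T=T_\gamma$. Let $\chi$ be smooth with $|\chi|\leq2\log^2n$, $|\chi'|\leq1$, and $\chi(z)=z$ for $|z|\leq\log^2n$. Equivariance gives $E_{\theta_0+\tau\nu}\chi(Z)=E_{\theta_0}\chi(Z+\tau)$, where $Z$ remains centred at $\theta_{01}$. Differentiating at $\tau=0$ yields $E\{\chi(Z)\Delta\}=E\chi'(Z)\leq1$. With (\ref{quantile}) we obtain
\[
E\chi(Z)^2\leq1+E\{\chi(Z)-\Delta\}^2\leq1+\{\CC+o(1)\}h^{2m}.
\]
The standardized error of the truncated estimator is at most $|\chi(Z)|$ w.o.p., and it is always $O(\sqrt n)$. \done

REMARK 1. By Lemma 5, a change of $\gamma$ or of the prior moves the empirical posterior by $O_\prec(n^{-1/2})$. This is of smaller order than the unavoidable worst-case error $n^{-m/(2m+3)}$. Over the classes (\ref{class}), the leading term of the accuracy is decided by the way the estimating function is learned.

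\textbf{5. Examples.}
We evaluate the results for some familiar error distributions.

EXAMPLE 1. For the standard normal $f_0$ we have $I_0=1$ and $H=(2\pi)^{(1-q)/2}q^{-1/2}$ with $q=3/(2m)$. For $m=2$ in Case S, the minimax risk of Theorem 4 is approximately $1+0.197\,L^{3/7}n^{-4/7}$. For a slope, giving up symmetry multiplies the second term by $2^{2m/(2m+3)}$, although it leaves the first term unchanged.

EXAMPLE 2. The normal and logistic densities satisfy C.3 and C.4 for every $m$. Taking $f=f_0$ in Theorem 2 shows that at either density, one and the same posterior satisfies $E\,\TV(\tilde\Pi_\gamma,\Pi_f)=O(n^{-1/2+\epsilon})$ for every $\epsilon>0$.

EXAMPLE 3. For Student's density with $k$ degrees of freedom, all four theorems apply when $k>2m/3$. If $k\leq2m/3-1$, then $H=\infty$, and by Theorem 1 no procedure has maximal accuracy risk $O(n^{-2m/(2m+3)})$. This happens around the Cauchy density for every $m\geq3$. For $2m/3-1<k\leq2m/3$ we have only the lower bound.

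The results are asymptotic, and the logarithmic factors in Definitions 1 and 2 are chosen for the proofs. Densities with a rough score, such as the Laplace density, are not covered.

\textbf{6. Appendix.} We list the assumptions and prove the five lemmas.

\textbf{A. Regularity Conditions}
\begin{enumerate}
\item[C.1.] The model of Section 1 holds in Case S or Case A. The covariates are bounded and independent of the errors, their law is fixed, and $\Sigma$ is nonsingular.
\item[C.2.] The prior $\varpi$ is a positive probability density on $\mathbb R^d$ with a locally Lipschitz logarithm.
\item[C.3.] The integer $m\geq2$ and the number $L>0$ are fixed, $\varrho_n\to0$ and $\varrho_n\geq n^{-1/3}$. The density $f_0$ is positive on $\mathbb R$, and even in Case S. The derivatives $s_0',\ldots,s_0^{(m)}$ exist and are bounded. In (\ref{class}), $s^{(m-1)}$ is locally absolutely continuous.
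\item[C.4.] $\int|t|^pf_0(t)dt<\infty$ for some $p>2m/3$.
\end{enumerate}

We record some consequences. For $f\in\F_n$ and $v=\log(f_0/f)$, interpolation on intervals of length $\lambda\leq1$ gives $\sup|v^{(j)}|\leq C(\lambda^{-j}\varrho_n+\sqrt{\lambda L})$ for $j\leq m$. These derivatives therefore tend to zero uniformly. So on $\F_n^+$ we have $|s'|\leq C$, $I\to I_0$ and, for all $t$ and $\tau$,
\begin{equation}
f(t+\tau)=f(t)\exp\{-\tau s(t)+O(\tau^2)\}.
\label{ratio}
\end{equation}
Integrating (\ref{ratio}) in $t$ shows that $s(e)$ is sub-Gaussian. Thus $\int|f'|$ and $\int|f''|$ are bounded, and the set $\{|s|>\log n\}$ contributes negligibly to the integrals below. In Bernstein's inequality we may accordingly treat $s$ as bounded by $C\log n$. Off this set, $f(t+\tau)/f(t)\to1$ uniformly for $|\tau|\leq n^{-c}$, with any $c>0$. Integrating (\ref{ratio}) in $\tau$ gives $f\leq Ce^{-s^2/C}$. Integrating over a unit interval of values with $\tau s(t)\leq0$ gives $f_0(t)\leq C(1+|t|)^{-p}$ under C.4, and then $H<\infty$.

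In Case A, a translation of $f$ can be absorbed in the intercept without changing the data, $\Delta$ or $\CC$. The medians of $f$ and $f_0$ differ by $O(\varrho_n)$. In proving Lemmas 3 and 5 we may therefore assume that $f_0$ and $f$ have median zero, with $f$ a translate by $O(\varrho_n)$ of a member of $\F_n$. The prior of the underlying posterior is translated with the intercept.

The LAD estimator $\check\theta$ from $n'\geq\lfloor n/B\rfloor$ observations then satisfies
\begin{equation}
|\check\theta-\theta_0|\leq C\log n/\sqrt{n'}\quad\text{w.o.p.}
\label{lad}
\end{equation}
Indeed, on a small sphere of radius $r$ around $\theta_0$, the radial derivative of the convex LAD criterion has mean at least $cr$. By the Vapnik-Chervonenkis inequality for half-spaces, it is uniformly within $\log n/\sqrt{n'}$ of its mean w.o.p. We take the centroid of the set of minimizers, which is equivariant. We disregard the event that some fold has a singular design, as it depends only on the covariates and has negligible probability.

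\textbf{B. Proofs of LEMMA 1 and LEMMA 3.}
For Lemma 1, the divergence is strictly convex, so positive weights that satisfy the Lagrange conditions form its minimizer. These conditions read $nw_i=R(\mu+\lambda^T\Psi_i)$, where $R(t)=\{1+(\gamma+1)t\}^{-1/(\gamma+1)}$, or $R(t)=e^{-t}$ if $\gamma=-1$. In all cases $R(t)=1-t+O(t^2)$.

At $(\mu,\lambda)=0$, the constraints $n^{-1}\sum_iR(\mu+\lambda^T\Psi_i)(1,\Psi_i)=(1,0)$ have defect $(0,S/\sqrt n)$ and a Jacobian with bounded inverse. Their second derivatives nearby are bounded by a power of $\log n$. We omit such powers in the rest of this paragraph. The contraction principle gives a solution with $\mu=O(n^{-1})$ and $\lambda=\Omega^{-1}S/\sqrt n+O(n^{-1})$. The numbers $d_i=nw_i-1=-\Psi_i^T\Omega^{-1}S/\sqrt n+O(n^{-1})$ sum to zero. Hence $\sum_i\log(1+d_i)=-\frac12\sum_id_i^2+O(n^{-1/2})$, which is the assertion. \done

For Lemma 3, put $\theta=\theta_0+\delta/\sqrt n$, $\tau_i=x_i^T\delta/\sqrt n$ and $S_0=n^{-1/2}\sum_ix_is(e_i)$. By sub-Gaussianity, $|S_0|$ and $|\Delta|$ are at most $\log n$ w.o.p. The log-likelihood ratio is
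\[
\delta^TS_0-\sum_i\int_0^{\tau_i}(\tau_i-u)\,s'(e_i-u)\,du .
\]
Each integral is $O(\tau_i^2)$, and $Es'(e-u)=I+O(|u|)$. Hoeffding's inequality on a net of polynomial size shows that the log-likelihood ratio equals $\delta^TS_0-\frac12I\delta^T\Sigma\delta+O_\prec(n^{-1/2})$, uniformly on $|\delta|\leq\log^2n$. The prior is constant on this set up to a factor $1+O_\prec(n^{-1/2})$, and the prior integral of the likelihood ratio over it is at least $cn^{-2-d/2}$ w.o.p.

Let $\mathcal E$ be the event (\ref{lad}) for the whole sample. The integral over the complementary set, multiplied by $1_{\mathcal E}$, has expectation $\int_{|\delta|>\log^2n}P_\theta(\mathcal E)\varpi(\theta)d\theta$. This is negligible by (\ref{lad}) applied at $\theta$. By Markov's inequality, the posterior of $\delta$ is within $O_\prec(n^{-1/2})$ of $N\{(I\Sigma)^{-1}S_0,(I\Sigma)^{-1}\}$. The corresponding law of $\eta=\delta_1/\sigma$ is $N(\Delta,1)$. \done

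\textbf{C. Proof of LEMMA 2.}
The sizes $N$ and $N-\lfloor N/\log N\rfloor$ are asymptotic to $n$, and we write $n$ for both.

\textit{Step 1: one candidate.} Fix a triple $(m,K,b)$ with the true $m$ and with $2m\beta<p$, and let $\hat s$ be its truncated ratio. We show that $\|\hat s-s\|\prec h^m$ and
\begin{equation}
E\|\hat s-s\|^2\leq h^{2m}\Big\{L\sup(f_0b^{2m})+\frac1\kappa\int K'^2\int b^{-3}+o(1)\Big\}.
\label{one}
\end{equation}
Choose $\beta'$ with $2m/p<\beta'<1/\beta$, and put $t_n=h^{-\beta'}$. Then $\bar h=\max_{|t|\leq t_n}h(t)=O(n^{-c})$ for some $c>0$. Let
\[
\mathcal G=\{t:|t|\leq t_n,\ f(t)\geq n^{-1}h(t)^{-2}\}.
\]
We have $P(e\notin\mathcal G)\leq Ct_n^{-p}+\bar h\,h^{2m}\int b^{-3}$, which is smaller than $h^{2m}$ by a power of $n$. Because of the truncation, the complement of $\mathcal G$ contributes $o(h^{2m})$ to $\|\hat s-s\|^2$.

On $\mathcal G$ we have $f\geq1/n$ and hence $|s|\leq C\sqrt{\log n}$, so truncation can only reduce the error. Also $f(y)/f(t)\to1$ uniformly for $|y-t|\leq\bar h^{1/2}$, and a rapidly decreasing kernel of bandwidth $h(t)$ is negligible outside this range. It follows that
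\begin{equation}
\Var A_l(t)\leq\{1+o(1)\}\frac{f(t)\int(K^{(l)})^2}{\kappa n\,h(t)^{2l+1}},\qquad t\in\mathcal G .
\label{variance}
\end{equation}
In Case S the factor $\kappa=2$ arises because the kernels at $t$ and $-t$ have negligible overlap. For $|t|\leq2\bar h^{1/2}$ the bound holds without this factor, which does not affect its integral to leading order. Since $nh(t)f(t)\geq1/\bar h$, Bernstein's inequality gives $A_0(t)/f(t)=1+o(1)$ w.o.p., and
\begin{equation}
-\frac{A_1}{A_0}-s=-\frac{(A_1-f')+s(A_0-f)}{A_0}.
\label{linear}
\end{equation}

The bias is $EA_l(t)-f^{(l)}(t)=h(t)^{m+1-l}\{(M_l)_{h(t)}*f^{(m+1)}\}(t)$, where $M_l^\wedge=(K^\wedge-1)/(i\omega)^{m+1-l}$. This transform and all its derivatives are integrable, so $M_l$ is continuous and rapidly decreasing. For $M=M_1$ we also have $|M^\wedge|\leq1$ and $\int M=0$. Consider on $L^2(dt)$ the operator
\[
\mathcal T_nG(t)=1_{\{|t|\leq t_n\}}\,(M_{h(t)}*G)(t).
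\]
Its norm is at most $1+o(1)$. To see this, partition the line into intervals $J$ of length $\bar h^{1/4}$, and let $J^+$ be the $\bar h^{1/2}$-neighbourhood of $J$. As $\log b$ is Lipschitz, replacing $h(t)$ on $J$ by one of its values $h_J$ changes the kernel at $y$ by at most $o(1)h_J^{-1}(1+y^2/h_J^2)^{-1}$. Plancherel's identity and Young's inequality give $\int_J(\mathcal T_nG)^2\leq\{1+o(1)\}\int_{J^+}G^2$, up to a negligible multiple of $\int G^2$. Now sum over $J$ and average over translations of the partition. On average a point lies in $1+2\bar h^{1/4}$ of the sets $J^+$, which proves the bound. Since $\int M=0$, we have $\mathcal T_nG\to0$ for smooth compactly supported $G$, and therefore for each fixed $G\in L^2$.

Take $G=b^mf^{(m+1)}/\sqrt f$. By Leibniz's rule and the convergence $v^{(j)}\to0$ for $j\leq m$, we can write $G=G_0+G_1+o(1)$ in $L^2$, where
\[
G_0=b^mf_0^{(m+1)}/\sqrt{f_0},\qquad\int G_1^2\leq\{1+o(1)\}L\sup(f_0b^{2m}).
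\]
Here $G_1$ is the term containing $v^{(m+1)}$. We have used $\int b^{2m}(1+|s_0|)^{2m+2}f_0<\infty$, which follows from $2m\beta<p$ and H\"older's inequality. For translates we have also used continuity of translation in $L^2$.

For $t\in\mathcal G$, the factor $b^{-m}\sqrt f$ is constant up to $1+o(1)$ over the effective range of the kernel. Thus $(EA_1-f')/\sqrt f=h^m\{\mathcal T_nG+o(1)\}$ in $L^2(\mathcal G)$. The squared norm of this bias is bounded by the first term of (\ref{one}), and (\ref{variance}) gives the second term. The same bounds for $s(A_0-f)$ carry the additional factor $C\bar h\sqrt{\log n}=o(1)$. With (\ref{linear}), this proves (\ref{one}).

Finally, $A_l(t)-EA_l(t)\prec\{f(t)/(nh(t)^{2l+1})\}^{1/2}$ for each $t\in\mathcal G$. By Fubini's theorem and Markov's inequality, the points where one of our pointwise bounds fails have $f$-measure at most $n^{-2}$ w.o.p. Hence $\|\hat s-s\|\prec h^m$.

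\textit{Step 2: the constant.} Let $W>0$. Since $f_0^{-1/(2m)}\geq c(1+|t|)^\beta$, there are profiles $b\leq W^{-1}f_0^{-1/(2m)}$ that converge pointwise to this bound and exceed a fixed multiple of $(1+|t|)^\beta$. For them $\int b^{-3}\to W^3H$ by dominated convergence. Letting $K^\wedge$ approach Pinsker's filter, we bring the constant in (\ref{one}) below any number greater than
\[
LW^{-2m}+\frac{HW^3}{\kappa\pi}\Big(\frac13-\frac2{m+3}+\frac1{2m+3}\Big).
\]
For $W^{2m+3}=\kappa\pi L(m+3)(2m+3)/(mH)$ this expression equals
\begin{equation}
\frac{mHW^3}{3\kappa\pi(m+3)}=I_0\CC .
\label{pinsker}
\end{equation}

\textit{Step 3: smoothing.} Let $k$ be the index of a triple as in Step 1, and put $\ell=\ell_k$ and $u=\hat s_k-s$. On $\{|s|\leq\log n\}$, (\ref{ratio}) shows that $\sqrt f\,(Q_\ell*u)$ and $Q_\ell*(\sqrt f\,u)$ differ by $o(1)\,|Q_\ell|*|\sqrt f\,u|$ and a negligible term. Since $|Q^\wedge|\leq1$, we get $\|Q_\ell*u\|\leq\{1+o(1)\}\|u\|+n^{-1}$. In the same way $\|(Q_\ell)'*u\|\leq C\|u\|/\ell+n^{-1}$.

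The moments of $Q$ of positive order vanish, and $s^{(m)}$ is a bounded function plus a function bounded in $L^2$. Taylor's formula gives $\|Q_\ell*s-s\|=O(\ell^m)$. As $Q_\ell*s'$ is bounded,
\begin{equation}
\|g_k-s\|\leq\{1+o(1)\}\|\hat s_k-s\|+o(h^m),\qquad\|g_k'\|\prec1 .
\label{smooth}
\end{equation}

\textit{Step 4: selection.} Condition on the retained numbers. For any $j\leq\log n$ put $g=g_j-g_k$, $h_*=\min(h_j,h_k)$ and $\lambda=h_*^{1.2}$. For every $q$ we have $\sup|g^{(q)}|\leq C_qh_*^{-1.1q}\log n$. On an interval of length $\lambda$,
\[
\int g'^2\leq C_q\Big\{\lambda^{-2}\int g^2+\lambda^{2q-2}\int(g^{(q)})^2\Big\}.
\]
The density $f$ varies by a bounded factor on such an interval if it meets $\{|s|\leq\log n\}$. Summing over intervals and taking $q$ large, depending only on $m$, gives
\begin{equation}
\|g'\|\leq C\|g\|/\lambda+C/n .
\label{inverse}
\end{equation}
Integration by parts gives $\int(g_j^2-2g_j')f=\|g_j-s\|^2-I$. By (\ref{inverse}) and Bernstein's inequality, the difference of the held-out averages for $j$ and $k$ deviates from its mean by $O_\prec\{\|g\|/(\lambda\sqrt n)+1/(n\lambda)\}$. Since $\lambda^{-2}=h_*^{-2.4}$, w.o.p. this deviation is at most $\|g\|^2/\log n+(\pen_j+\pen_k)/2$ for all $j$. Therefore, w.o.p.,
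\[
\|g_{\hat\jmath}-s\|^2+\tfrac12\pen_{\hat\jmath}\leq\{1+o(1)\}\big(\|g_k-s\|^2+\tfrac32\pen_k\big).
\]
Here $\pen_k=o(h^{2m})$, and every fixed triple is eventually among the candidates. Steps 1--3 now give the first two assertions for $g_{\hat\jmath}$. They also give $\pen_{\hat\jmath}\prec n^{-1}h^{-3}$, so that $\lambda^{-1}\prec h^{-1.44}$ for $j=\hat\jmath$. As $m\geq2$, (\ref{smooth}) and (\ref{inverse}) imply $\|g_{\hat\jmath}'\|\prec1$.

In Case S, $\int\hat\psi f=0$. In Case A, Hoeffding's inequality for each candidate gives the bound on $\int\hat\psi f$. Since $\int sf=0$, centring increases the squared error by at most $(\int\hat\psi f)^2$. \done

\textbf{D. Proof of LEMMA 4.}
We use Pinsker's Gaussian prior on short intervals, in the spirit of Golubev and Nussbaum (1990), with a cut-off frequency that depends on $f_0$. Put $(a_i,\xi_i^*)=(|e_i|,\xi_i\operatorname{sign}e_i)$ in Case S and $(a_i,\xi_i^*)=(e_i,\xi_i)$ in Case A. Then $a_i$ has density $\kappa f$ on its range, $E(\xi_i^*\mid a_i)=0$ and $E(\xi_i^{*2}\mid a_i)=1$.

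Fix a small $\epsilon>0$. In the interior of this range take finitely many intervals $J_j=[t_j,t_j+l]$. Take smooth functions $0\leq\chi_j\leq1$, equal to one on $J_j$, with disjoint supports of length $(1+\epsilon)l$ in the same interior. Put $p_j=f_0(t_j)$, and let $l$ be so small that $|f_0/p_j-1|\leq\epsilon$ on the support of $\chi_j$. As $\epsilon\to0$, the intervals can be chosen so that $H'=\kappa l\sum_jp_j^{3/(2m)}$ tends to $H$. Define
\[
W^{2m+3}=(1-2\epsilon)\frac{\kappa\pi L(m+3)(2m+3)}{mH'},\qquad W_j=\frac{Wp_j^{1/(2m)}}{h},\qquad\omega_k=\frac{\pi k}{l}.
\]
For $\epsilon W_j\leq\omega_k<W_j$ let $v_{jk}(t)=\chi_j(t)\sqrt{2/l}\cos\{\omega_k(t-t_j)\}$, extended evenly in Case S. Put $v=\sum\zeta_{jk}v_{jk}$, where the $\zeta_{jk}$ are independent centred normal variables with variances
\[
\sigma_{jk}^2=\{(W_j/\omega_k)^m-1\}/(\kappa np_j).
\]

There are $O(1/h)$ coefficients, each of variance $O(1/n)$. Hence $\sup|v|\prec h^{m+1}\leq n^{-3/7}$ and $\sup|v'|\prec h^m$. A Riemann sum gives
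\[
E\int(v^{(m+1)})^2\leq\{1+\epsilon+o(1)\}\sum_j\frac{l\,W_j^{2m+3}}{\pi np_j}\,\frac{m}{(m+3)(2m+3)}\leq(1-\epsilon)L+o(1).
\]
The $L^2$ norm of $v^{(m+1)}$ is at most $Ch^{-m-1}|\zeta|$, so it is an $O(\sqrt h)$-Lipschitz function of the standardized coefficients. By Gaussian concentration, $f\in\F_n$ w.o.p.

Since $s=s_0+v'$, we have $I-I_0=2\int s_0v'f_0+O_\prec(h^{m+1})$, and an integration by parts shows that the integral is also $O_\prec(h^{m+1})$. Given $\zeta$, the summands of $Y$ are independent and centred, which gives $Y\prec h^m$ and $EY^4=O(1)$.

The conditional covariance matrix $\Gamma$ of $\zeta$ given $\mathcal D$ depends only on the $a_i$. Taking expectations over the $\xi_i^*$ first, we obtain
\[
E\Var(Y\mid\mathcal D)=I_0^{-1}E\operatorname{tr}(\Gamma\hat G),\qquad
\hat G_{jk,j'k'}=n^{-1}\sum_iv_{jk}'(a_i)v_{j'k'}'(a_i).
\]
Dropping the $a_i$ outside $\bigcup_jJ_j$ decreases $\hat G$ as a quadratic form. On this union the functions $v_{jk}'/\omega_k$ are bounded and orthonormal in $L^2(dt)$. Their empirical Gram matrix is within $O_\prec(h^{-1}n^{-1/2})$, in operator norm, of its mean given $\zeta$. Thus $\hat G\geq(1-2\epsilon)\operatorname{diag}(\kappa p_j\omega_k^2)$ w.o.p.

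The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for a coordinate from below by the reciprocal of the sum of the mean Fisher information and the prior information. Here it gives
\[
E\Gamma_{jk,jk}\geq\Big(nE\int v_{jk}^2f+\sigma_{jk}^{-2}\Big)^{-1}\geq(1-C\epsilon)\,\frac{1-(\omega_k/W_j)^m}{\kappa np_j},
\]
with an absolute constant $C$. The exceptional event for $\hat G$ contributes negligibly, since $E\Gamma_{jk,jk}^2\leq E\zeta_{jk}^4$. Summing over $j$ and $k$, and increasing $C$, we get for large $n$
\[
E\Var(Y\mid\mathcal D)\geq\frac{1-C\epsilon}{nI_0}\sum_j\frac{lW_j^3}{\pi}\,\frac{m}{3(m+3)}
=(1-C\epsilon)\frac{mH'W^3}{3\kappa\pi(m+3)I_0}\,h^{2m}.
\]
As in (\ref{pinsker}), the constant tends to $\CC$ when $\epsilon\to0$, including the case $H=\infty$. \done

\textbf{E. Proof of LEMMA 5.}

\textit{Step 1: learning from residuals.} Condition on fold $k^*$, and let $\vartheta$ be the error of its LAD fit. By (\ref{lad}) we may assume $|\vartheta|\leq Cn^{-1/2}\log^{2.5}n$. The residuals $\hat e_i=e_i-x_i^T\vartheta$ are independent. Put $f^*=f(\cdot+Ex^T\vartheta)$ in Case A and $f^*=f$ in Case S, so that $f^*\in\F_n^+$.

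In Case S only the symmetrized density of the residuals matters. In both cases the relevant density is therefore $Ef^*(\cdot+\tau)$, for a variable $\tau$ with $E\tau=0$ and $|\tau|\leq C|\vartheta|$. By (\ref{ratio}), its $\chi^2$ divergence from $f^*$ is $O(|\vartheta|^4)$. The divergence between the laws of the two samples is then $O(n^{-1}\log^{10}n)$. By the Cauchy-Schwarz inequality, the conclusions of Lemma 2 for $f^*$ hold for $\psi_k$. Using (\ref{ratio}) and $|s'|\leq C$ to pass from $f^*$ to $f$, we find for $u_k=\psi_k-s$ that
\begin{equation}
E\|u_k\|^2\leq\{I_0\CC+o(1)\}h^{2m},\qquad\|u_k\|\prec h^m,\qquad\|\psi_k'\|\prec1,
\label{transfer}
\end{equation}
and that $|\int\psi_kf|\leq Cn^{-1/2}\log^{3.5}n$ w.o.p.

\textit{Step 2: the empirical posterior.} Put $c_k=I^{-1}\int u_ksf$ and $c=\sum_kn_kc_k/n$, both of which are $O_\prec(h^m)$. Let $S(\delta)$ and $\Omega(\delta)$ be the quantities of Lemma 1 at $\theta_0+\delta/\sqrt n$. For $|\tau|\leq Cn^{-1/2}\log^4n$ we have
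\[
\int\{\psi_k(t-\tau)-\psi_k(t)\}f(t)dt=-\tau I(1+c_k)+O_\prec(n^{-1}),\qquad\|\psi_k(\cdot-\tau)-\psi_k\|\prec n^{-1/2}.
\]
The first relation follows by moving the shift onto $f$, and the second from (\ref{transfer}) and (\ref{ratio}). Also $\|\psi_k\|^2=I(1+2c_k)+\|u_k\|^2$. The function $\psi_k$ is independent of fold $k$. Bernstein's inequality within each fold, on a net of polynomial size, gives uniformly for $|\delta|\leq2\log^4n$
\[
S(\delta)=S(0)-I(1+c)\Sigma\delta+O_\prec(n^{-1/2}),\qquad\Omega(\delta)=I(1+c)^2\Sigma+O_\prec(n^{-1/2}).
\]
Moreover $|S(0)|\leq C\log^{3.5}n$ w.o.p. By Lemma 1,
\[
\log\{n^n\tilde L_\gamma\}=-\tfrac12I(\delta-\hat\delta)^T\Sigma(\delta-\hat\delta)+O_\prec(n^{-1/2}),\qquad\hat\delta=\frac{(I\Sigma)^{-1}S(0)}{1+c}.
\]
The corresponding normal law has negligible mass outside the ball of Definition 2, and the prior is constant on the ball up to $1+O_\prec(n^{-1/2})$. Finally $\hat\delta_1/\sigma=\Delta+D/(1+c)$, where
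\begin{equation}
D=\frac1{\sqrt{nI}}\sum_i\xi_iu_{k(i)}(e_i)-c\Delta .
\label{D}
\end{equation}
Given the other folds, the summands from fold $k$ are centred, because $E\xi_i=0$ in Case A and $u_k$ is odd in Case S. Hence $D\prec h^m$ and $cD\prec n^{-1/2}$, which proves the normal approximation.

The first term of (\ref{D}) has mean zero. For fixed $f$, the statistic $c$ is a bounded function of LAD residuals, so its law does not depend on $\theta_0$. Differentiating its mean with respect to $\theta_0$ gives $E(c\Delta)=0$. Thus $ED$ vanishes, apart from the negligible contribution of singular designs.

\textit{Step 3: the second moment.} The sums over different folds in (\ref{D}) are dependent, and the exact constant requires that their covariances add nothing to leading order. All variables below have polynomially bounded moments, so negligible events may be ignored.

Let $c'=\sum_{k\geq2}n_kc_k/(n-n_1)$ and $\tilde u_k=u_k-c's$. Let $\sum'$ denote summation outside fold 1, and let $\Delta_1$ be the part of $\Delta$ from fold 1. Then
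\[
D=\frac1{\sqrt{nI}}{\sum}'\xi_i\tilde u_{k(i)}(e_i)+\frac1{\sqrt{nI}}\sum_{k(i)=1}\xi_iu_1(e_i)+(c'-c)\Delta-c'\Delta_1 .
\]
The second term has mean square $O(h^{2m}/B)$. We have $c'-c=n_1(c'-c_1)/n$, and w.o.p. $|\Delta|\leq\log n$ and $|\Delta_1|\leq B^{-1/2}\log n$. So the last two terms are $o(1)(|c'|+|c_1|)$, with mean square $o(h^{2m})$. It remains to bound the first term, which we call $D_1$.

Condition on fold 1 and use its residuals $\hat e_i$. Put $(a_i,\xi_i^*)=(|\hat e_i|,\xi_i\operatorname{sign}\hat e_i)$ in Case S and $(a_i,\xi_i^*)=(\hat e_i,\xi_i)$ in Case A, so that $\xi_i\tilde u_k(\hat e_i)=\xi_i^*\tilde u_k(a_i)$. Given $x_i$, the residual has density $f(\cdot+x_i^T\vartheta)$. By (\ref{ratio}), wherever $|s(a)|\leq\log n$,
\[
\mu(a):=E(\xi_i^*\mid a_i=a)=O(|\vartheta|\log n),\qquad E(\xi_i^{*2}\mid a_i=a)=1+o(1).
\]
Let $g$ be $u_k$ or $s$, and condition on all folds but the $k$th. Within fold $k$ the variables
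\[
\xi_ig(e_i)-\{\xi_i^*-\mu(a_i)\}g(a_i)=\xi_i\{g(e_i)-g(\hat e_i)\}+\mu(a_i)g(a_i)
\]
are independent. The left side shows that they are centred, and the right side that their standard deviation is $O_\prec(n^{-1/2})$. By Bernstein's inequality and linearity,
\[
D_1=D_2+O_\prec(n^{-1/2}),\qquad D_2=\frac1{\sqrt{nI}}{\sum}'\{\xi_i^*-\mu(a_i)\}\,\tilde u_{k(i)}(a_i).
\]
Given fold 1 and all the $a_i$, every $\tilde u_k$ with $k\geq2$ is fixed. The summands of $D_2$ are then independent and centred, across folds as well as within them. Therefore
\[
ED_2^2\leq\frac{1+o(1)}{nI}\,E{\sum}'\tilde u_{k(i)}(a_i)^2+o(h^{2m}).
\]
Expand the square and apply Bernstein's inequality to $u_k^2$, $u_ks$ and $s^2$ within each fold. Together with (\ref{ratio}), this gives
\[
\frac1n{\sum}'\tilde u_{k(i)}(a_i)^2=\sum_{k\geq2}\frac{n_k}{n}\|\tilde u_k\|^2+O_\prec(h^mn^{-1/2}),
\]
where $h^mn^{-1/2}=h^{2m+3/2}$. By the definition of $c'$,
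\[
\sum_{k\geq2}n_k\|\tilde u_k\|^2=\sum_{k\geq2}n_k\|u_k\|^2-(n-n_1)Ic'^2\leq\sum_{k\geq2}n_k\|u_k\|^2 .
\]
With (\ref{transfer}) and $I\to I_0$, we conclude that $ED^2\leq\{\CC+o(1)\}h^{2m}$. \done

\textbf{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Baggerly, K. A. (1998). Empirical likelihood as a goodness-of-fit measure. \textit{Biometrika} 85, 535--547.

Bickel, P. J. (1982). On adaptive estimation. \textit{Ann. Statist.} 10, 647--671.

Chae, M. (2015). The semiparametric Bernstein-von Mises theorem for models with symmetric error. arXiv:1510.05247.

Chang, I. H. and Mukerjee, R. (2008). Bayesian and frequentist confidence intervals arising from empirical-type likelihoods. \textit{Biometrika} 95, 139--147.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. \textit{Ann. Inst. Statist. Math.} 37, 271--288.

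Cressie, N. and Read, T. R. C. (1984). Multinomial goodness-of-fit tests. \textit{J. Roy. Statist. Soc. B} 46, 440--464.

Dalalyan, A. S. (2007). Stein shrinkage and second-order efficiency for semiparametric estimation of the shift. \textit{Math. Methods Statist.} 16, 42--62.

Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. \textit{Ann. Statist.} 34, 169--201.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. \textit{Bernoulli} 1, 59--79.

Golubev, G. and H\"ardle, W. (2000). Second order minimax estimation in partial linear models. \textit{Math. Methods Statist.} 9, 160--175.

Golubev, G. K. and Nussbaum, M. (1990). A risk bound in Sobolev class regression. \textit{Ann. Statist.} 18, 758--778.

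Gupta, S., Lee, J. C. H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. arXiv:2306.16573.

Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \textit{J. Mach. Learn. Res.} 6, 695--709.

Jin, K. (1992). Empirical smoothing parameter selection in adaptive estimation. \textit{Ann. Statist.} 20, 1844--1874.

Lazar, N. A. (2003). Bayesian empirical likelihood. \textit{Biometrika} 90, 319--326.

Linton, O. and Xiao, Z. (2001). Second-order approximation for adaptive regression estimators. \textit{Econometric Theory} 17, 984--1024.

Mammen, E. and Park, B. U. (1997). Optimal smoothing in adaptive location estimation. \textit{J. Statist. Plann. Inference} 58, 333--348.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \textit{Biometrika} 75, 237--249.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \textit{Problems Inform. Transmission} 16, 120--133.

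Schennach, S. M. (2005). Bayesian exponentially tilted empirical likelihood. \textit{Biometrika} 92, 31--46.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \textit{Ann. Statist.} 14, 1139--1151.

Stein, C. (1956). Efficient nonparametric testing and estimation. \textit{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1, 187--195.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \textit{Ann. Statist.} 3, 267--284.

Turbatu, L. (2017). Accuracy and validity of posterior distributions using the Cressie-Read empirical likelihoods. arXiv:1708.00711.

Wibisono, A., Wu, Y. and Yang, K. Y. (2024). Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747.

}
\end{document}
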